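\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Lower Bound on\\ Wyner's Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two real random variables with a joint density and finite variances, Sula and Gastpar showed that Wyner's common information is at least that of the Gaussian pair with the same covariance, minus the entropy gap between the two pairs. In this paper, we prove this bound from one orthogonality relation and one use of Gibbs' inequality. Under the same assumptions, we prove their bound on relaxed Wyner's common information by a monotone change of variables, without any Gaussian extremal inequality or optimization. We then extend both bounds to two random vectors of equal length with a joint density and finite second moments, allowing arbitrary dependence between the coordinates.
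\end{abstract}

\section{Introduction}
One way to measure what two random variables share is to ask how much must be revealed about them before they become independent. This leads to Wyner's common information~\cite{Wyner},
\begin{align}
C(X;Y)=\inf_{W:\,X-W-Y} I(X,Y;W).
\end{align}
For finite alphabets, it is both the least common rate in the Gray-Wyner network at minimum sum rate and the least rate of shared randomness needed to simulate the pair at two terminals. Tolerating a residual dependence $\gamma\ge0$ gives the relaxed version~\cite{Wyner,SG-Gauss},
\begin{align}
C_\gamma(X;Y)=\inf_{W:\,I(X;Y|W)\le\gamma} I(X,Y;W),
\end{align}
so that $C_0=C$. For continuous sources, $C$ is known for Gaussian pairs~\cite{XLC}, Gaussian vectors~\cite{SC} and additive ``Gaussian channel'' distributions~\cite{YC}.

Sula and Gastpar~\cite{SG} bounded $C$ and $C_\gamma$ from below for every pair with a density and finite variances. Their proof passes to a Lagrangian and reduces to Gaussian laws by an extremal inequality of Nair~\cite{Nair}, which rests on the factorization of convex envelopes~\cite{GN}. It then optimizes over a covariance matrix and a multiplier.

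For $\gamma=0$, a shorter route through second moments is known, and it is the closest work to ours. The Gaussian converses in \cite{XLC,VAR} estimate $X$ and $Y$ separately from $W$, constrain the two errors by a correlation inequality, and then maximize their product. Yu, Li and Chen treat general densities, and the case $\beta=0$ of \cite[Theorem~1]{YLC} already gives the bound on $C$ (see also \cite{Yu18}). They combine the maximum entropy bound, the concavity of $\log\det$ and a separate lemma on conditional covariances \cite[Lemma~10]{YLC}. A recent $n$-letter version uses Schur complements \cite[Lemmas~3 and~4]{Yu26}.

In this paper, we estimate both variables by the \emph{same} quantity, $\E[Y|W]$. The two mean squared errors then add up to exactly $\E[(X-Y)^2]$, for every $W$ with $X-W-Y$. The correlation inequality and the maximization both disappear. The only inequality left is the one behind Shannon's lower bound on the rate-distortion function~\cite{Shannon}.

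The second moment arguments do not cover $\gamma>0$, since a small mutual information does not force a small correlation. It does when the marginals are Gaussian. We therefore map the conditional marginals to Gaussians and bound a Jacobian by the inequality of arithmetic and geometric means. This device is borrowed from Barthe's proof of the sharp Young inequality~\cite{Barthe} and Rioul's proof of the entropy power inequality~\cite{Rioul}. Finally, the chain rule yields a bound for dependent vectors, a case left open in \cite[Section~VI]{SG}.

Our notation follows \cite{SG}. Logarithms are natural, $\log^+t=\max\{\log t,0\}$, and $h$ is differential entropy. The covariance matrix of $(X,Y)$ is $K_{(X,Y)}$. The Gaussian law with mean $m$ and variance $\sigma^2$ is $\mathcal N(m,\sigma^2)$, and $\varphi$ and $\Phi$ are the density and distribution function of $\mathcal N(0,1)$. The alphabet of $W$ is arbitrary.

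\section{Main Result}
The statement to be proved is the following.

\begin{theorem}[Theorem~1 in \cite{SG}] \label{thm:main}
Let $X$ and $Y$ be real random variables with a joint density, finite variances and correlation coefficient $\rho$. For $(X_g,Y_g)\sim\mathcal N(0,K_{(X,Y)})$,
\begin{align}
C(X;Y)\ge\max\{&C(X_g;Y_g)+h(X,Y)\nonumber\\
&-h(X_g,Y_g),\,0\}, \label{eqn:main}
\end{align}
and
\begin{align}
C(X_g;Y_g)=\frac12\log\frac{1+|\rho|}{1-|\rho|}. \label{eqn:gauss}
\end{align}
\end{theorem}

The proof is in Sections~\ref{sec:prelim} and~\ref{sec:wyner}. We derive (\ref{eqn:gauss}) along the way, using the construction of Section~\ref{sec:channel}.

\begin{remark} \label{rem:normal}
Shifting $X$ or $Y$, or multiplying either by a nonzero constant, changes none of $C_\gamma(X;Y)$, $C_\gamma(X_g;Y_g)$, $|\rho|$ and $h(X,Y)-h(X_g,Y_g)$. Also, $K_{(X,Y)}$ is nonsingular because the pair has a density. We may thus take the pair to be \emph{normalized}, with zero means, unit variances and $0\le\rho<1$. Then
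\begin{align}
\E[(X-Y)^2]&=2(1-\rho), \label{eqn:diff}\\
h(X_g,Y_g)&=\log\big(2\pi e(1-\rho)\big)+\frac12\log\frac{1+\rho}{1-\rho}. \label{eqn:hg}
\end{align}
\end{remark}

\section{Additive ``Gaussian Channel'' Distributions} \label{sec:channel}
In this section, we recall the construction that attains the bounds \cite{XLC,YC,SG-Gauss}. Fix $0\le q\le\rho<1$ and put $\gamma=-\frac12\log(1-q^2)$. Theorem~\ref{thm:main} needs only $q=\gamma=0$. Let
\begin{align}
X=A+N_1,\qquad Y=A+N_2, \label{eqn:channel}
\end{align}
where $(N_1,N_2)$ is a centered Gaussian pair with both variances equal to $\frac{1-\rho}{1-q}$ and correlation coefficient $q$. The variable $A$ is independent of $(N_1,N_2)$ and has any law with mean zero and variance $\frac{\rho-q}{1-q}$. Then $(X,Y)$ is normalized with correlation coefficient $\rho$, and it is Gaussian when $A$ is.

Since $I(X;Y|A)=I(N_1;N_2)=\gamma$, the choice $W=A$ is admissible. It has $I(X,Y;A)=h(X,Y)-h(N_1,N_2)$, so
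\begin{align}
C_\gamma(X;Y)\le{}& h(X,Y)-\log\big(2\pi e(1-\rho)\big)\nonumber\\
&-\frac12\log\frac{1+q}{1-q}. \label{eqn:upper}
\end{align}

\section{Proof of Theorem \ref{thm:main}}
\subsection{Preliminary} \label{sec:prelim}
Let $(X,Y)$ be normalized, and recall that $h(X,Y)\le h(X_g,Y_g)<\infty$. Since $C_\gamma\ge0$, there is nothing to bound when $h(X,Y)=-\infty$. We may also discard every $W$ with $I(X,Y;W)=\infty$. In the remaining cases, there is a conditional density $p(x,y|w)$, and
\begin{align}
I(X,Y;W)=h(X,Y)-h(X,Y|W) \label{eqn:mi}
\end{align}
with all terms finite. The task is thus to bound $h(X,Y|W)$ from above.

\begin{lemma}[Gibbs' inequality] \label{lem:gibbs}
Let $k\ge0$ satisfy $\iint k(x,y|w)\,dx\,dy\le1$ for almost every $w$, and let $\log k(X,Y|W)$ be integrable. Then
\begin{align}
h(X,Y|W)\le-\E[\log k(X,Y|W)].
\end{align}
\end{lemma}
\begin{IEEEproof}
Take expectations in $\log t\le t-1$ with $t=k(X,Y|W)/p(X,Y|W)$.
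\end{IEEEproof}

\subsection{Lower bound on Wyner's common information} \label{sec:wyner}
Let $X-W-Y$ and put $M=\E[Y|W]$. Given $W$, the variables $X-M$ and $Y-M$ are independent, and the second has mean zero. Hence $\E[(X-M)(Y-M)]=0$, and
\begin{align}
&h(X,Y|W)\nonumber\\
&\le\log\big(2\pi(1-\rho)\big)+\frac{\E[(X-M)^2+(Y-M)^2]}{2(1-\rho)} \label{eqn:s1}\\
&=\log\big(2\pi(1-\rho)\big)+\frac{\E[(X-Y)^2]}{2(1-\rho)} \label{eqn:s2}\\
&=\log\big(2\pi e(1-\rho)\big), \label{eqn:s3}
\end{align}
where (\ref{eqn:s1}) is Lemma~\ref{lem:gibbs} with $k$ the density of two independent $\mathcal N(M,1-\rho)$ variables, (\ref{eqn:s2}) follows from the orthogonality, and (\ref{eqn:s3}) follows from (\ref{eqn:diff}). By (\ref{eqn:mi}),
\begin{align}
C(X;Y)\ge h(X,Y)-\log\big(2\pi e(1-\rho)\big). \label{eqn:lower}
\end{align}
For the Gaussian pair, (\ref{eqn:lower}) meets (\ref{eqn:upper}) with $q=0$, which gives (\ref{eqn:gauss}) by (\ref{eqn:hg}). The subtracted term in (\ref{eqn:lower}) is therefore $h(X_g,Y_g)-C(X_g;Y_g)$. Together with $C\ge0$, this is (\ref{eqn:main}), and Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

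\begin{remark}
The proof also applies when $K_{(X,Y)}$ is only an upper bound on the covariance matrix in the semidefinite order, with $\rho$ read from that bound. The equalities (\ref{eqn:diff}) and (\ref{eqn:s3}) then become ``$\le$''.
\end{remark}

\begin{remark}
For a normalized pair, (\ref{eqn:lower}) is an equality if and only if the law of the pair has the form (\ref{eqn:channel}) with $q=0$. Sufficiency is (\ref{eqn:upper}). For necessity, take auxiliaries $W_j$ approaching the infimum, and put $M_j=\E[Y|W_j]$. The slack in (\ref{eqn:s1}) is the conditional divergence of $p$ from $k$, and it tends to zero. By data processing and Pinsker's inequality, the law of $(M_j+N_1,M_j+N_2)$, with noise independent of $M_j$, tends to that of $(X,Y)$. Since $\E[M_j^2]\le1$, a subsequence of $M_j$ converges in law, and its limit serves as $A$.
\end{remark}

\subsection{Lower bound on relaxed Wyner's common information}
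In \cite{SG}, Theorem~\ref{thm:main} is obtained as a special case of the next statement. It too follows from Lemma~\ref{lem:gibbs}, with a different $k$.

\begin{theorem}[Theorem~3 in \cite{SG}] \label{thm:relaxed}
Under the assumptions of Theorem~\ref{thm:main}, let $0\le\gamma<\infty$ and $q=\sqrt{1-e^{-2\gamma}}$. Then
\begin{align}
C_\gamma(X;Y)\ge\max\{&C_\gamma(X_g;Y_g)+h(X,Y)\nonumber\\
&-h(X_g,Y_g),\,0\}, \label{eqn:relaxed}
\end{align}
and
\begin{align}
C_\gamma(X_g;Y_g)=\frac12\log^+\left(\frac{1+|\rho|}{1-|\rho|}\cdot\frac{1-q}{1+q}\right). \label{eqn:gaussrelaxed}
\end{align}
\end{theorem}

\begin{IEEEproof}
Make the reductions of Section~\ref{sec:prelim} and let $I(X;Y|W)\le\gamma$. The entropies $h(X|W)$ and $h(Y|W)$ are finite, since each is at most $\frac12\log(2\pi e)$ and their sum is at least $h(X,Y|W)$.

\emph{Gaussian marginals.} Let $f,g$ be the densities and $F,G$ the distribution functions of $X$ and $Y$ given $W=w$. We suppress $w$ in the notation. On the open intervals $\{0<F<1\}$ and $\{0<G<1\}$, define the nondecreasing maps
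\begin{align}
u=\Phi^{-1}\circ F,\qquad v=\Phi^{-1}\circ G.
\end{align}
Almost everywhere, their derivatives are
\begin{align}
u'=f/\varphi(u),\qquad v'=g/\varphi(v), \label{eqn:deriv}
\end{align}
and we use these versions throughout. Each of $U=u(X)$ and $V=v(Y)$ is $\mathcal N(0,1)$ given $W$. With $r=\E[UV]$,
\begin{align}
\gamma&\ge I(U;V|W)=h(U)-h(U|V,W) \label{eqn:r1}\\
&\ge h(U)-h(U-rV)\ge-\frac12\log(1-r^2), \label{eqn:r2}
\end{align}
where (\ref{eqn:r1}) follows from data processing and the independence of $U$ and $W$, and (\ref{eqn:r2}) holds because conditioning reduces entropy and $U-rV$ has variance $1-r^2$. Thus $r\le q$, that is,
\begin{align}
\E[(U+V)^2]\le2(1+q). \label{eqn:sum}
\end{align}

\emph{Choice of $k$.} We now control the second moments of $X-Y$ and $U+V$, so we use these two as coordinates. Let $a$ and $b$ be the densities of $\mathcal N(0,2(1-\rho))$ and $\mathcal N(0,2(1+q))$. Set
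\begin{align}
k(x,y|w)=2\sqrt{u'(x)v'(y)}\;a(x-y)\,b\big(u(x)+v(y)\big)
\end{align}
where $u(x)$ and $v(y)$ are defined, and $k=0$ elsewhere. For fixed $z$, the map $s(x)=u(x)+v(x-z)$ is nondecreasing on its interval of definition, and $s'(x)\ge2\sqrt{u'(x)v'(x-z)}$ almost everywhere. With $B$ the distribution function of $b$,
\begin{align}
\int k(x,x-z|w)\,dx\le a(z)\int(B\circ s)'(x)\,dx\le a(z),
\end{align}
since the derivative of a nondecreasing function with values in $[0,1]$ has integral at most one. Integrating over $z$ gives $\iint k\le1$.

\emph{The entropy bound.} By (\ref{eqn:deriv}),
\begin{align}
&\E\big[\log\big(4u'(X)v'(Y)\big)\big]\nonumber\\
&\qquad=\log(8\pi e)-h(X|W)-h(Y|W). \label{eqn:jac}
\end{align}
Therefore
\begin{align}
&2h(X,Y|W)\nonumber\\
&\le\log\big(4\pi e(1-\rho)\big)+\log\big(4\pi e(1+q)\big)\nonumber\\
&\qquad-\log(8\pi e)+h(X|W)+h(Y|W) \label{eqn:t1}\\
&\le\log\big(2\pi e(1-\rho)(1+q)\big)+h(X,Y|W)+\gamma, \label{eqn:t2}
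\end{align}
where (\ref{eqn:t1}) follows from Lemma~\ref{lem:gibbs} with (\ref{eqn:diff}), (\ref{eqn:sum}) and (\ref{eqn:jac}), and (\ref{eqn:t2}) follows from $I(X;Y|W)\le\gamma$. Cancel one copy of $h(X,Y|W)$ and substitute $\gamma=-\frac12\log(1-q^2)$. By (\ref{eqn:mi}),
\begin{align}
C_\gamma(X;Y)\ge{}& h(X,Y)-\log\big(2\pi e(1-\rho)\big)\nonumber\\
&-\frac12\log\frac{1+q}{1-q}. \label{eqn:lowerrelaxed}
\end{align}

If $q\le\rho$, then (\ref{eqn:lowerrelaxed}) meets (\ref{eqn:upper}) for the Gaussian pair. By (\ref{eqn:hg}), this gives (\ref{eqn:gaussrelaxed}), and then (\ref{eqn:lowerrelaxed}) gives (\ref{eqn:relaxed}). If $q>\rho$, then $I(X_g;Y_g)<\gamma$, so a constant $W$ shows that $C_\gamma(X_g;Y_g)=0$. In that case the right side of (\ref{eqn:relaxed}) is zero, because $h(X,Y)\le h(X_g,Y_g)$.
\end{IEEEproof}

\section{Vector Wyner's common information}
The vector bound in \cite{SG} assumes that the pairs $(X_i,Y_i)$ are independent. We remove this assumption by a standard single-letterization in canonical coordinates, which are used for Gaussian vectors in \cite{SC,SG-Gauss}.

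\begin{theorem} \label{thm:vector}
Let $(X^n,Y^n)$ have a density on $\mathbb R^{2n}$ and finite second moments, and let $(X_g^n,Y_g^n)\sim\mathcal N(0,K_{(X^n,Y^n)})$. For $0\le\gamma<\infty$,
\begin{align}
C_\gamma(X^n;Y^n)\ge\max\{&C_\gamma(X_g^n;Y_g^n)+h(X^n,Y^n)\nonumber\\
&-h(X_g^n,Y_g^n),\,0\}.
\end{align}
\end{theorem}

\begin{IEEEproof}
The statement is invariant under invertible affine maps applied separately to $X^n$ and $Y^n$. After whitening and a singular value decomposition, both vectors have identity covariance and their cross-covariance is diagonal. The Gaussian pairs $(X_{g_i},Y_{g_i})$ are then independent.

Let $I(X^n;Y^n|W)\le\gamma$. As before, we may assume that $h(X^n,Y^n)$ and $I(X^n,Y^n;W)$ are finite. Put $W_i=(W,X^{i-1},Y^{i-1})$ and $\gamma_i=I(X_i;Y_i|W_i)$. Applying the chain rule twice and keeping the terms with $i=j$ gives
\begin{align}
\gamma\ge\sum_{i,j}I(X_i;Y_j|W,X^{i-1},Y^{j-1})\ge\sum_i\gamma_i. \label{eqn:budget}
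\end{align}
Moreover,
\begin{align}
h(X^n,Y^n|W)&=\sum_i h(X_i,Y_i|W_i) \label{eqn:v1}\\
&\le\sum_i\big(h(X_{g_i},Y_{g_i})-C_{\gamma_i}(X_{g_i};Y_{g_i})\big) \label{eqn:v2}\\
&\le h(X_g^n,Y_g^n)-C_\gamma(X_g^n;Y_g^n). \label{eqn:v3}
\end{align}
Here (\ref{eqn:v1}) is the chain rule, whose terms are finite because each is bounded above and their sum is finite. Step (\ref{eqn:v2}) is Theorem~\ref{thm:relaxed} for $(X_i,Y_i)$, for which $W_i$ is admissible at level $\gamma_i$. When $\gamma=0$, Theorem~\ref{thm:main} suffices. For (\ref{eqn:v3}), give each Gaussian pair its optimal auxiliary at level $\gamma_i$, independently across $i$. By (\ref{eqn:budget}), these together form an admissible auxiliary for $(X_g^n,Y_g^n)$ at level $\gamma$, so $C_\gamma(X_g^n;Y_g^n)\le\sum_iC_{\gamma_i}(X_{g_i};Y_{g_i})$.

Subtracting (\ref{eqn:v3}) from $h(X^n,Y^n)$ and taking the infimum over $W$ completes the proof.
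\end{IEEEproof}

\end{document}
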